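# The worst-case gap of the antichain linear program for the preemptive RCPSP

Claude

*Autonomous unpublished manuscript*

**Abstract:** A standard lower bound for the RCPSP (Resource Constrained Project Scheduling Problem) is a linear program with one variable per valid antichain. We determine how far the optimal preemptive makespan can lie above this bound. Fix the capacities and a set of admissible requirement vectors that includes the zero vector. The worst-case ratio is then exactly $1+\kappa$, where $\kappa$ is the value of an explicit knapsack problem. With $d$ resources and arbitrary capacities, it is exactly $1+hd$, where $h=1.6910\ldots$ If moreover there are at most $n$ activities, it is $\Theta(\min\{d,\sqrt n\})$. The ratio $1+\kappa$ is guaranteed by a polynomial algorithm, which extends Graham's bound to preemptive projects with arbitrary resource requirements.

**Keywords:** Scheduling, Resource Constrained Project, Preemption, Linear Programming, Worst-Case Analysis.

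## 1 Introduction

We study the preemptive RCPSP. Activities subject to precedence constraints share $d$ renewable resources and may be interrupted at any rational time. The least makespan is denoted by $OPT$.

Mingozzi et al. [14] introduced a linear program that assigns durations to the sets of activities that can run together, and ignores the order of these sets. Its value $LB$ underlies the bounds of Brucker and Knust [5] and of Baptiste and Demassey [2]. Moukrim and Quilliot [15] used this model to solve special classes of orders on identical machines. Damay, Quilliot and Sanlaville [6] built on it a local search, a reconstruction procedure and a Branch and Bound. On the PSPLIB instances with 30 activities, they found that $OPT$ exceeds the bound (strengthened by constraint propagation) by 2% on average and by about 21% at most.

We ask how large $OPT/LB$ can be, and which features of the resources determine it. This ratio limits the guarantee, relative to $LB$, of every reconstruction procedure. We know of no earlier determination of it.

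Let $m_i$ be the number of copies of activity $i$ that the resources can hold at once, $p_i$ its duration, and $CP$ the length of a critical path. We prove that
$$OPT\le CP+\sum_i p_i/m_i .\tag{1}$$
It follows that $OPT\le(1+\kappa)LB$, where $\kappa$ is the largest value of $\sum 1/m_i$ over admissible requirements that fit together. We show that this ratio is best possible for *every* choice of capacities and admissible requirements, provided that activities requiring no resource are allowed. With arbitrary capacities and many resources, the ratio can reach order $\sqrt n$, and no more.

Inequality (1) has the form of Graham's bound for identical machines [11]. With general resources, the closest guarantee we know is the asymptotic ratio $1+1.7d$ of Garey, Graham, Johnson and Yao [10] for unit durations. The weights $1/m_i$ and the constant $h$ come from bin packing [13]. Epstein and Levin [8] bound a number of bins by one plus a total weight, and Galambos and Woeginger [9] have a related repacking argument. Their inequalities could be used to derive the upper bound $1+hd$, but their weights exceed $1/m_i$ and do not give the exact value for given capacities.

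Our lower bounds use expanding layers, as in Bazzi and Norouzi-Fard [4], and common supersequences, which Das and Sun [7] relate to the non-preemptive problem. For that problem, the known guarantees contain a term $\log n$ [1], [7].

Section 2 gives the definitions and section 3 proves (1). Section 4 computes the exact ratio and draws two algorithmic consequences. Section 5 treats the dependence on $n$, and some remarks close the paper.

## 2 The antichain bound

### 2.1 Notations and definitions

A project has a set $V$ of $n$ activities, a transitive precedence relation $E$, and a vector $\mathbf R=(R_1,\dots,R_d)$ of positive integer capacities. Activity $i$ has a rational duration $p_i>0$ and an integer requirement vector $\mathbf r_i=(r_{ik})$, with $\mathbf 0\le\mathbf r_i\le\mathbf R$. The largest total duration of a chain is denoted by $CP$.

As in [6], an antichain $a$ of $(V,E)$ is *valid* if $\sum_{i\in a}\mathbf r_i\le\mathbf R$, and $\mathcal A$ is the set of valid antichains. The bound $LB\le OPT$ is the value of
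$$(\mathcal P):\qquad \min\sum_{a\in\mathcal A}z_a,\qquad \sum_{a\ni i}z_a\ge p_i\ \ (i\in V),\qquad \mathbf z\ge \mathbf 0 .$$

The *multiplicity* and the *weight* of a requirement vector $\mathbf r\ne\mathbf 0$ are
$$m(\mathbf r)=\min_{k:\,r_k>0}\lfloor R_k/r_k\rfloor,\qquad w(\mathbf r)=1/m(\mathbf r).$$
We set $w(\mathbf 0)=0$. We write $w_i=w(\mathbf r_i)$, $w(S)=\sum_{i\in S}w_i$ for $S\subseteq V$, and $W=\sum_{i\in V}w_ip_i$.

### 2.2 Resource environments

**Definition 1** *An* environment *$\mathcal E=(\mathbf R,\mathcal T)$ consists of capacities $\mathbf R$ and a non-empty set $\mathcal T$ of integer vectors between $\mathbf 0$ and $\mathbf R$. A project of $\mathcal E$ has capacities $\mathbf R$ and all its requirement vectors in $\mathcal T$. The* gap *$\rho(\mathcal E)$ is the supremum of $OPT/LB$ over these projects. We also define*
$$\kappa=\kappa(\mathcal E)=\max\Big\{\sum_{l=1}^M w(\mathbf r^l)\ :\ M\ge0,\ \ \mathbf r^1,\dots,\mathbf r^M\in\mathcal T\setminus\{\mathbf 0\},\ \ \sum_{l=1}^M\mathbf r^l\le\mathbf R\Big\},\tag{2}$$
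*where a vector may be repeated.*

**Proposition 2.1** *In every project of $\mathcal E$:*

*i) an antichain of weight at most 1 is valid;*

*ii) $CP\le LB$;*

*iii) $W\le\kappa\, LB$.*

**Proof.** Point i) follows from $r_{ik}\le w_iR_k$. Let $\mathbf z$ be optimal for $\mathcal P$. For any $\mathbf y\ge\mathbf 0$,
$$\sum_i y_ip_i\le\sum_a z_a\sum_{i\in a}y_i .$$
For ii), take the indicator vector of a chain, which meets each antichain at most once. For iii), take $y_i=w_i$ and note that $w(a)\le\kappa$ for all $a\in\mathcal A$. ■

## 3 Building of short schedules

### 3.1 Covering the available activities

On identical machines, Graham's argument uses an alternative: either all available activities can run, or the machines can be filled. This fails for weights. Three activities of weights $\frac12,\frac13,\frac13$ need not fit together, and no subset of them has weight 1. We replace the first branch of the alternative by a family of sets, which may overlap.

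**Lemma 3.1 (Covering Lemma)** *Given a non-empty set $U$ of activities, one of the following can be found in polynomial time:*

*a) a subset $S_1\subseteq U$ of weight exactly 1;*

*b) subsets $S_1,\dots,S_B$ with union $U$ and $B\le|U|$, each of weight at most 1, such that $\sum_b w(S_b)\ge B-1$.*

**Proof.** If $w(U)\le1$, then b) holds with $B=1$. Suppose $w(U)>1$, and let $U_l$ be the set of activities of $U$ of weight $1/l$. If $|U_l|\ge l$ for some $l$, then a) holds. We may thus assume that $w(U_l)<1$ for all $l$. In particular $U_1=\emptyset$.

Sort $U$ by non-decreasing weight. Let $Y$ be the longest prefix of weight at most 1, and let $1/j$ be the weight of the next activity. Then $w(Y)>1-1/j$, each activity of $Y$ has weight at most $1/j$, and $U\setminus Y\subseteq U_2\cup\dots\cup U_j$.

Consider each non-empty set $U_l\setminus Y$ separately. As long as its weight is at most $1-1/j$, add to it a further activity of $Y$. Since $w(Y)>1-1/j$, this process ends with a set whose weight lies in $(1-1/j,1]$.

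These sets and $Y$ form a cover of $U$ by $B\le\min\{j,|U|\}$ sets. Their total weight exceeds $B-B/j\ge B-1$. ■

Bar-Noy, Ladner and Tamir [3] pack unit fractions of sum $H$ into $\lceil H\rceil+1$ bins, which leaves less than two units of capacity unused. With overlapping sets, the unused capacity in b) is at most one unit. This is what gives $CP$ the coefficient 1 in (1).

### 3.2 The algorithm

**Algorithm 1** Scheduling by covers

1. Set $q_i\leftarrow p_i$ for all $i$. Call $i$ *unfinished* while $q_i>0$.
2. Let $U$ be the set of unfinished activities with no unfinished predecessor. Stop if $U=\emptyset$.
3. Obtain $S_1,\dots,S_B$ from the Covering Lemma, with $B=1$ in case a).
4. Let $\mu_i$ be the number of these sets containing $i$, and let $\theta=\min\{q_i/\mu_i:\mu_i>0\}$.
5. Execute $S_1,\dots,S_B$ in turn, each for a time $\theta$.
6. Set $q_i\leftarrow q_i-\mu_i\theta$ for all $i$, and go to step 2.

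**Theorem 3.2** *For every project, Algorithm 1 builds in polynomial time a preemptive schedule of makespan at most $CP+W$. For a project of $\mathcal E$, this is at most $(1+\kappa)LB$.*

**Proof.** The set $U$ is an antichain, so each $S_b$ is valid by Proposition 2.1. Only activities whose predecessors are finished are executed. Hence the schedule is feasible.

Each iteration finishes an activity and multiplies a common denominator of the $q_i$ by at most $n$. The running time is therefore polynomial.

Let $CP(\mathbf q)$ be the largest residual duration of a chain, and let
$$\Phi=CP(\mathbf q)+\sum_i w_iq_i .$$
This quantity goes from $CP+W$ to 0. It suffices to show that each iteration decreases it by at least the elapsed time $B\theta$.

In case a), the second term decreases by $\theta$ and the first does not increase.

In case b), the second term decreases by $\theta\sum_b w(S_b)\ge(B-1)\theta$. Consider the inclusion-maximal chains of the activities that were unfinished before the iteration. Both the old and the new value of $CP(\mathbf q)$ are attained on such chains. Each of them begins with an activity of $U$, whose residual duration decreases by at least $\theta$. So the first term decreases by at least $\theta$.

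The last assertion follows from Proposition 2.1. ■

**Remark** By section 2.2 of [6], this schedule can be turned into a basis solution of $\mathcal P$ that is still a schedule and is no longer. The descent of [6], started from it, inherits the guarantee.

## 4 The gap of an environment

### 4.1 Layered projects

Let $0<\delta<1/2$. A bipartite graph between two sets of size $N$ is *$\delta$-mixing* if any two subsets of size at least $\delta N$, one on each side, are joined by an edge.

A *layer* is a set of $N$ activities of one of two kinds:

- in a *free* layer, each activity has requirement $\mathbf 0$ and duration $N$, and the *cost* of the layer is 1;
- in a layer of *type* $\mathbf r\neq\mathbf 0$, each activity has requirement $\mathbf r$ and duration 1, and the cost is $w(\mathbf r)$.

A *layered project* consists of layers $L_0,L_1,\dots$ and of a bipartite graph directed from each layer to the next. The relation $E$ is the transitive closure of these arcs. The next lemma adapts the soundness argument of [4].

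**Lemma 4.1 (Layer Lemma)** *If all the graphs of a layered project are $\delta$-mixing and its layers have total cost $C$, then $OPT\ge(1-2\delta)NC$.*

**Proof.** Fix a schedule. Let $\tau_l$ be the first time at which at least $(1-\delta)N$ activities of $L_l$ are complete, and let $\tau_{-1}=0$.

For $l\ge1$, more than $\delta N$ activities of $L_{l-1}$ complete at time $\tau_{l-1}$ or later. None of them precedes an activity that starts before $\tau_{l-1}$. By the mixing property, fewer than $\delta N$ activities of $L_l$ start before $\tau_{l-1}$. This also holds for $l=0$.

Thus at least $(1-2\delta)N>0$ activities of $L_l$ are executed entirely within $[\tau_{l-1},\tau_l]$. If $L_l$ is free, this interval has length at least $N$. If $L_l$ has type $\mathbf r$, at most $m(\mathbf r)$ of its activities run at once, and the length is at least $(1-2\delta)Nw(\mathbf r)$. Summing over $l$ gives the result. ■

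To keep $LB$ small we need sparse graphs. For every $N$, there is a $\delta$-mixing graph of maximum degree at most $D=\lceil2/\delta^2\rceil$. Indeed, a uniformly random perfect matching has no edge between two given sets of size at least $\delta N$ with probability at most $(1-\delta)^{\delta N}\le e^{-\delta^2N}$. The union of $D$ independent matchings thus fails to be $\delta$-mixing with probability at most $4^Ne^{-2N}<1$.

Suppose now that $\mathbf 0\in\mathcal T$ and $\kappa>0$, and let $\mathbf r^1,\dots,\mathbf r^M$ attain the maximum in (2). For $N\ge MD^M/\delta$, let $\Pi(\delta,N)$ be a layered project with a free layer $L_0$ and layers $L_1,\dots,L_M$ of types $\mathbf r^1,\dots,\mathbf r^M$, joined by such graphs. By the Layer Lemma,
$$OPT\ge(1-2\delta)(1+\kappa)N.\tag{3}$$

**Lemma 4.2 (Sampling Lemma)** *Let $F$ be a set of at most $\delta N$ pairs of activities of $\Pi(\delta,N)$, none of them included in $L_0$. The restriction of $\mathcal P$ to the antichains containing no pair of $F$ has value at most $N/(1-2\delta)$.*

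**Proof.** Say that two distinct activities *conflict* if they are comparable or form a pair of $F$. An activity is comparable with at most $D^M$ activities in each other layer. Hence it conflicts with at most $MD^M+|F|\le2\delta N$ activities.

Draw $x_l\in L_l$ uniformly and independently for $l=1,\dots,M$. Let $\alpha$ consist of the members of $L_0\cup\{x_1,\dots,x_M\}$ that conflict with none of $x_1,\dots,x_M$. There is no conflict inside $L_0$, so there is none inside $\alpha$. Since $\sum_l\mathbf r^l\le\mathbf R$, the set $\alpha$ is a valid antichain containing no pair of $F$.

By the union bound, an activity of $L_0$ belongs to $\alpha$ with probability at least $1-2\delta$. Any other activity is drawn with probability $1/N$, and is then kept with probability at least $1-2\delta$. In both cases $\Pr[i\in\alpha]\ge(1-2\delta)p_i/N$. Therefore
$$z_a=\frac{N}{1-2\delta}\Pr[\alpha=a]$$
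is a feasible solution of the required value. ■

### 4.2 Exact value of the gap

**Theorem 4.3 (Gap Theorem)** *For every environment $\mathcal E=(\mathbf R,\mathcal T)$ with $\mathbf 0\in\mathcal T$,*
$$\rho(\mathcal E)=1+\kappa(\mathcal E).$$

**Proof.** Theorem 3.2 gives $\rho\le1+\kappa$, which settles the case $\kappa=0$. If $\kappa>0$, inequality (3) and the Sampling Lemma with $F=\emptyset$ give $\rho\ge(1-2\delta)^2(1+\kappa)$. Let $\delta$ tend to 0. ■

When all requirements are admissible, the knapsack problem (2) splits by resource. For a positive integer $R$, let
$$\kappa_R=\max\Big\{\sum_l\frac1{\lfloor R/r_l\rfloor}\ :\ r_l\text{ positive integers},\ \sum_l r_l\le R\Big\}.$$
Let $t_1=1$, $t_{j+1}=t_j(t_j+1)$, and
$$h=\sum_{j\ge1}\frac1{t_j}=1+\frac12+\frac16+\frac1{42}+\dots=1.6910\ldots$$
It is classical [13] that $\kappa_R<h$ and that $\kappa_R\to h$ as $R\to\infty$. A proof is recalled in the appendix.

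**Corollary 4.4** *Over all projects with capacities $R_1,\dots,R_d$, the supremum of $OPT/LB$ is $1+\sum_k\kappa_{R_k}$. Over all projects with $d$ resources, it is $1+hd$.*

**Proof.** Take a list of vectors as in (2), and assign each vector to a resource that attains the minimum defining its multiplicity. The vectors assigned to resource $k$ have total weight at most $\kappa_{R_k}$. Conversely, vectors that each use a single resource achieve $\sum_k\kappa_{R_k}$. The Gap Theorem gives the first assertion, and the second follows. ■

Table 1: worst-case ratio $OPT/LB$ for one resource of capacity $R$

| $R$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 11 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| optimal $(r_l)$ | 1 | 2 | 2, 1 | 3, 1 | 3, 2 | 4, 2 | 4, 3 | 6, 4, 1 | |
| ratio | 2 | 2 | 7/3 | 9/4 | 5/2 | 7/3 | 5/2 | 57/22 | 2.691… |

**Remark** If $\mathbf 0\notin\mathcal T$, the same proofs without the layer $L_0$ give $\kappa\le\rho\le1+\kappa$.

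The value $1+hd$ does not depend on the zero vector. Indeed, the lists of the appendix leave at least one unit of each resource unused. After multiplying all capacities and requirements by $N$, we can give each activity of $L_0$ one unit of the first resource. This does not decrease $OPT$, and the sampled antichains remain valid.

### 4.3 Consequences for other algorithms

In the Branch and Bound of [6, section 4.1.1], a node is a set $F$ of forbidden pairs. Its value is that of $\mathcal P$ restricted as in the Sampling Lemma. A node is closed if its solution can be ordered into a schedule, or if its value reaches the makespan of a known schedule.

Otherwise, one takes a shortest cycle $a_1,\dots,a_s$ of antichains used by the solution. This means that there are $i_u,j_u\in a_u$ with $(i_u,j_{u+1})\in E$, indices being taken modulo $s$. The node gets $s$ children, and child $u$ also forbids $\{i_u,j_u\}$. We call this the *basic* Branch and Bound. It omits the optional enlargement of $F$ mentioned in [6].

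**Proposition 4.5** *Let $\mathbf 0\in\mathcal T$ and $0<\varepsilon<\kappa$. There are $c>0$ and arbitrarily large projects of $\mathcal E$ on which the basic Branch and Bound generates at least $2^{cn}$ nodes of value at most $OPT/(1+\kappa-\varepsilon)$, even if an optimal schedule is known in advance.*

**Proof.** Take $\Pi(\delta,N)$ with $\delta N$ an integer and $(1-2\delta)^2(1+\kappa)\ge1+\kappa-\varepsilon$. In each forbidden pair, $j_u$ has a predecessor, so the pair is not included in $L_0$. By (3) and the Sampling Lemma, every node of depth at most $\delta N$ has value at most $OPT/(1+\kappa-\varepsilon)<OPT$. Such a node cannot be closed.

A cycle of antichains has length at least 2, so each of these nodes has at least two children. Hence there are at least $2^{\delta N}$ nodes at depth $\delta N$, while $n=(M+1)N$. ■

The second consequence is conditional on Hypothesis 5 of [4], which we state as follows.

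**Hypothesis (H)** *Fix $\eta,\delta>0$ and integers $s,Q>1$. Given $s$ layers of $N$ vertices, with edges between consecutive layers, it is NP-hard to distinguish two cases:*

- *Yes: each layer splits into parts numbered $0,\dots,Q-1$, of size at least $(1-\eta)N/Q$ each, and no edge joins a part to a lower-numbered part of the next layer.*
- *No: all the graphs between consecutive layers are $\delta$-mixing.*

Jansen and Ohnesorge [12] recently proved an unconditional result of this kind, sufficient for identical machines. We do not rely on it.

**Proposition 4.6** *Assume (H). Let $\mathbf 0\in\mathcal T$ and $0<\varepsilon<\kappa$. It is NP-hard to approximate $OPT$ within a factor $1+\kappa-\varepsilon$ on the projects of $\mathcal E$.*

**Proof.** We adapt the pipelining reduction of [4]. Take $s=Q(M+1)$ and $\eta=1/Q^2$. View the graph as a layered project made of $Q$ successive groups. Each group is a free layer followed by layers of types $\mathbf r^1,\dots,\mathbf r^M$. In the No case, the Layer Lemma gives $OPT\ge(1-2\delta)(1+\kappa)QN$.

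In the Yes case, every part has at most $u=N/Q+N/Q^2$ activities. Divide time into slots of length $u$. For $0\le b,g<Q$, let $\sigma=b(Q+M)+g$, and schedule the parts numbered $g$ of group $b$ as follows:

- the activities of the free layer run in parallel within slots $\sigma,\dots,\sigma+Q-1$, whose total length is at least $N$;
- those of the layer of type $\mathbf r^l$ run one after another in slot $\sigma+Q+l-1$.

Part $g$ of a layer ends before any part $g'\ge g$ of the next layer starts, so precedence is respected. Distinct pairs $(b,g)$ give distinct values of $\sigma$. Hence at most one activity runs at a time for each index $l\geq 1$, and the capacities are respected. The makespan is at most
$$Q(Q+M+1)u=(Q+M+1)(1+1/Q)N .$$
The ratio between the two bounds tends to $1+\kappa$ as $Q\to\infty$ and $\delta\to0$. ■

## 5 The gap for a given number of activities

The projects that approach $1+hd$ in section 4 have a size at least exponential in $d$. We now limit the size. Let $\rho(n,d)$ be the supremum of $OPT/LB$ over projects with at most $n$ activities, at most $d$ resources and arbitrary capacities. The upper bound uses the standard decomposition of an order into few chains and antichains.

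**Proposition 5.1** *Every project satisfies $OPT\le\sqrt{2n}\,LB$.*

**Proof.** We show by induction on $s\ge0$ that $OPT\le s\,LB$ whenever $n<(s+1)(s+2)/2$. The least such $s$ satisfies $s(s+1)/2\le n$, which gives the result. For $s=0$ the project is empty. Note that deleting activities does not increase $LB$.

If every chain has at most $s$ activities, partition $V$ into at most $s$ levels by repeatedly removing the minimal activities. There is no precedence inside a level, so a solution of $\mathcal P$ restricted to it can be executed in any order. Each level thus takes time at most $LB$.

Otherwise, delete a chain of $s+1$ activities. Fewer than $s(s+1)/2$ activities remain, and they have a schedule of length at most $(s-1)LB$. For each deleted activity $i$, let $\theta_i$ be the last completion time of a remaining predecessor of $i$, or 0 if there is none. By transitivity, $\theta_i$ is non-decreasing along the chain, and no remaining successor of $i$ starts before $\theta_i$.

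Interrupt the schedule at $\theta_i$ to execute $i$ alone, breaking ties in the order of the chain. The result is feasible, and the added time is at most $CP\le LB$. ■

**Proposition 5.2** *Let $\nu$ be a positive multiple of 100. There is a project with $\nu$ resources, made of $\nu$ independent chains of $\nu$ unit-duration activities, for which $OPT>\frac{\nu}{200}LB$.*

**Proof.** Colour the activities of chain $j$, in order, by a permutation $\pi_j$ of $\{1,\dots,\nu\}$ to be chosen below. Every resource has capacity $R=\nu^{\nu+1}$. The activity of colour $c$ in chain $j$ requires $R-(\nu-1)\nu^c$ units of resource $j$, and $\nu^c$ units of every other resource.

Each colour class is an antichain that uses exactly $R$ units of each resource, so $LB\le\nu$. Two activities of colours $c<c'$ in distinct chains $j,j'$ together require $R-(\nu-1)\nu^c+\nu^{c'}>R$ units of resource $j$. Hence only one colour runs at any time.

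Put $b=\nu/2$ and $\ell=\nu/100$. A *pattern* is a sequence $X=(X_1,\dots,X_b)$ of sets of $\ell$ colours. A permutation *obeys* $X$ if it can be cut into $b$ consecutive, possibly empty, segments so that every entry of segment $s$ other than its first lies in $X_s$.

Suppose that a schedule has makespan at most $b\ell=\nu^2/200$. Cut $(0,b\ell]$ into $b$ blocks of length $\ell$. At most $\ell$ colours run for a total time of at least 1 in block $s$. Let $X_s$ be a set of $\ell$ colours containing them. Group the activities of each chain by the block in which they complete. An activity that is not first in its group is executed entirely within its block. Therefore $\pi_1,\dots,\pi_\nu$ all obey $X$.

It remains to find permutations that obey no common pattern. Fix a pattern. There are $\binom{\nu+b-1}{b-1}\le2^{3\nu/2}$ ways to place the cuts. For each of them, at least $\nu/2$ entries are restricted to $\ell$ values, which leaves at most $\nu^{\nu/2}\ell^{\nu/2}=(\nu/10)^\nu$ permutations. Since $\nu!\ge(\nu/e)^\nu$, a uniformly random permutation obeys the pattern with probability at most
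$$(2^{3/2}e/10)^\nu<0.77^{\,\nu}.$$
The number of patterns is
$$\binom{\nu}{\ell}^{b}\le(100e)^{\nu^2/200}<1.03^{\,\nu^2}.$$
So $\nu$ independent random permutations obey a common pattern with probability less than $(0.77\cdot1.03)^{\nu^2}<1$. ■

**Theorem 5.3** *For all $n,d\ge1$,*
$$\frac1{400}\min\{d,\sqrt n\}\ \le\ \rho(n,d)\ \le\ \min\{1+hd,\sqrt{2n}\}.$$

**Proof.** The upper bound comes from Corollary 4.4 and Proposition 5.1. Let $x=\min\{d,\sqrt n\}$. If $x<100$, the lower bound follows from $\rho(n,d)\ge1$. Otherwise, apply Proposition 5.2 with $\nu=100\lfloor x/100\rfloor\ge x/2$. ■

## 6 Concluding remarks

When activities requiring no resource are allowed, the worst-case gap of the antichain bound for the preemptive RCPSP is given by a single knapsack problem. This is the column generation subproblem of [6], taken over requirement vectors and without its disjunctions, at the prices $1/m_i$. The small gaps observed on PSPLIB reflect those instances: a single resource of capacity 5 already allows a ratio arbitrarily close to $5/2$.

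Forbidding preemption for some activities leaves $LB$ unchanged and cannot decrease the optimal makespan. Our lower bounds on the gap therefore hold for every version of the problem considered in [6]. Our upper bounds use preemption.

Two questions are left open. One is the position of the gap within $[\kappa,1+\kappa]$ for a given environment without the zero vector, such as a fixed number of identical machines. The other is the best constant in front of $\sqrt n$.

## Appendix: The harmonic constant

We recall the classical argument showing that $\kappa_R<h$ and $\kappa_R\to h$. Since $1/(t_j+1)=1/t_j-1/t_{j+1}$, we have
$$\sum_{j\le J}\frac1{t_j+1}=1-\frac1{t_{J+1}}.\tag{4}$$

Let $x_1\ge x_2\ge\cdots$ be the fractions $r_l/R$ of a feasible list. Let $J\ge0$ be maximal such that $x_j>1/(t_j+1)$ for all $j\le J$. By (4), $x_j\le1/t_j$ for $j\le J$, so $x_j$ has weight $1/t_j$.

Put $t=t_{J+1}$. The remaining fractions sum to at most $1/t$, and each is at most $1/(t+1)$. Such a fraction $x$ has $s=\lfloor1/x\rfloor\ge t+1$, so its weight is
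$$\frac1s<\frac{s+1}{s}\,x\le\frac{t+2}{t+1}\,x .$$
Their total weight is at most $\frac{t+2}{t(t+1)}=1/t_{J+1}+1/t_{J+2}$. Thus $\kappa_R<h$.

Conversely, fix $J$ and take $r_j=\lfloor R/(t_j+1)\rfloor+1$ for $j\le J$. By (4), these numbers sum to at most $R-1$ when $R$ is large. Since $r_j$ has weight at least $1/t_j$, we get $\liminf_R\kappa_R\ge\sum_{j\le J}1/t_j$ for every $J$. ■
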